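# Loss of convergence rate caused by variable step sizes in an alternating iteration for two linear equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Chen and Chuang proved that an anchored alternating iteration for two linear equations converges strongly when its step sizes vary freely in suitable intervals. We study the rates that can be added to this theorem. We assume that there is no constraint, that the standard source condition holds, that the anchor weights are $O(1/n)$, and that one step size is constant while the other varies within a factor $K$. Constant steps give the exponent $1/2$. We show that the worst-case exponent is smaller than $1/2$ for every $K>1$, even for compact operators and arbitrarily smooth solutions. If the step changes at most a fixed number of times in each dyadic block of iterations, this exponent is
$$\tfrac12-\exp\bigl(-(\pi^2+o(1))/\log K\bigr)\qquad (K\downarrow1).$$
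For unrestricted changes, the exponent is positive but tends to zero as $K\to\infty$. The results also cover the Landweber–Kaczmarz method.

**MSC:** 47J25; 65J20; 47A52; 47B35

**Keywords:** linear inverse problem; Halpern iteration; Landweber–Kaczmarz method; source condition; Kadec's 1/4 theorem

## 1 Introduction

Let $A_i:\mathcal H\to\mathcal H_i$, $i=1,2$, be bounded linear operators between real Hilbert spaces, and let $u\in\mathcal H$. We consider the problem of finding the solution $\bar x$ nearest to $u$ of a consistent system
$$A_1x=y_1,\qquad A_2x=y_2. \tag{1.1}$$
Put $M=A_1^*A_1+A_2^*A_2$. Landweber's method [1] treats both equations at once. Started at $u$, it has error $O(n^{-\mu})$ whenever $u-\bar x\in\operatorname{Ran}M^\mu$, for every $\mu>0$ [2].

In 2013, Lin, Chen and Chuang [3] introduced an alternating algorithm for two variational inclusions and applied it to (1.1). Without a constraint or additional relaxation, it reads
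$$\begin{cases}
v_{2n+1}=a_nu+(1-a_n)\bigl(v_{2n}-\rho_nA_1^*(A_1v_{2n}-y_1)\bigr),& n\ge0,\\
v_{2n}=f_nu+(1-f_n)\bigl(v_{2n-1}-\sigma_nA_2^*(A_2v_{2n-1}-y_2)\bigr),& n\ge1.
\end{cases}\tag{1.2}$$
Their Theorem 4.7 gives $v_n\to\bar x$ if $a_n,f_n\in(0,1)$ tend to zero, $\sum(a_n+f_n)=\infty$, and the step for $A_i$ stays in a compact subinterval of $(0,2/(\|A_i\|^2+2))$. No regularity of the steps is required.

For $a_n=f_n=0$, (1.2) is the Landweber–Kaczmarz method. Kindermann and Leitão [4] obtained rates under source conditions for its stationary form. Convergence theorems for versions with variable steps were proved in [5, 6]. Scherzer [7] studied rates for an anchored Landweber method with one equation. Recently, Barros *et al.* [8] obtained rates for Halpern iterations under Hölder error bounds, which are unavailable when $M$ is compact and has infinite rank.

These works leave open whether the freedom in the steps allowed in [3] is compatible with the usual rate. We let just one step vary:
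$$\sigma_n=a\le\rho_n\le Ka,\qquad Ka\|A_1\|^2<1,\qquad a\|A_2\|^2<1. \tag{1.3}$$
Here $K>1$, and the value of $a>0$ can be changed by rescaling (1.1). If $Ka\le1/2$, then (1.3) implies the step condition of [3]. The hypotheses under which we measure rates are
$$u-\bar x,\ v_0-\bar x\in\mathcal X:=\operatorname{Ran}M^{1/2},\qquad a_n,f_n\in[0,1],\qquad a_n+f_n=O(1/n). \tag{1.4}$$

Call $\{\rho_n\}$ *$B$-sparse* if every dyadic block $[2^j,2^{j+1})$ of indices splits into at most $B$ intervals on which $\rho_n$ is constant. The value $B=\infty$ means no restriction. Let $\nu_B(K)$ be the supremum of those $\nu$ for which $\|v_n-\bar x\|=O(n^{-\nu})$ for all systems and parameters satisfying (1.3) and (1.4) with $B$-sparse steps.

For constant steps, every $\nu<1/2$ is valid by Lemmas 2.1 and 2.2 below. We prove that, in contrast, $\nu_B(K)<1/2$ for all $B$ and all $K>1$. Our main result determines the size of the loss: for each finite $B$,
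$$\frac12-\nu_B(K)=\exp\Bigl(-\frac{\pi^2+o(1)}{\log K}\Bigr)\qquad(K\downarrow1). \tag{1.5}$$
We also show that $\nu_\infty(K)$ is positive and is $O(1/\log K)$ as $K\to\infty$. In our examples, $v_0=u$ and $u-\bar x$ is an eigenvector of $M$. Thus no stronger condition $u-\bar x\in\operatorname{Ran}M^\mu$ restores the rate. We do not determine whether (1.5) holds for $B=\infty$, or the exact order of $\nu_\infty(K)$ for large $K$.

A related phenomenon in continuous time is Fackler's example [9] of symmetric time-dependent forms without maximal regularity. In our setting only one scalar depends on time, and the question is the size of a decay exponent. Our first construction borrows from McIntosh [10] the idea of combining a geometric diagonal operator with a Toeplitz operator. The matching estimate uses holomorphic families of forms, as in Kato [11], and the expansion behind Kadec's 1/4 theorem [12, 13]. The cone and shadowing arguments are standard devices from hyperbolic dynamics.

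## 2 Preliminaries

By rescaling, we take $a=1$ from now on. Under (1.4) all errors lie in $(\ker M)^\perp$, so we may assume that $M$ is injective. The letters $c,C$ denote positive constants which may change from line to line. Put
$$M_i=A_i^*A_i,\qquad S=(I-M_2)^{1/2},\qquad L(\rho)=M_2+\rho SM_1S.$$
For $1\le\rho\le K$ we have $I-L(\rho)=S(I-\rho M_1)S$. Hence $0\le L(\rho)\le I$ and
$$(I-M_2)(I-\rho M_1)=S(I-L(\rho))S^{-1}.$$
Recall that $\operatorname{Ran}(TT^*)^{1/2}=\operatorname{Ran}T$ for bounded $T$ [14]. Since $\operatorname{Ran}(S^{\pm1}-I)\subset\operatorname{Ran}A_2^*$, it follows that
$$\operatorname{Ran}L(\rho)^{1/2}=\operatorname{Ran}A_2^*+S\operatorname{Ran}A_1^*=\mathcal X=S\mathcal X.$$
We write
$$k=\tfrac12\log K,\qquad L_\zeta=L(\sqrt K e^\zeta),\qquad L=L_0,\qquad \|x\|_-=\|L^{-1/2}x\|\quad(x\in\mathcal X).$$
For real $\zeta$,
$$e^{-|\zeta|}L\le L_\zeta\le e^{|\zeta|}L. \tag{2.1}$$
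Finally, let $U(n,m)=(I-L(\rho_{n-1}))\cdots(I-L(\rho_m))$, with $U(m,m)=I$.

**Lemma 2.1** *Assume (1.3) and (1.4). Suppose that $\varepsilon\ge0$, $0<\nu\le1/2$ and*
$$\|U(n,m)x\|\le C(n+1)^\varepsilon(n-m+1)^{-\nu}\|x\|_-\qquad(0\le m\le n,\ x\in\mathcal X).$$
*Then $\|v_n-\bar x\|=O(n^{\varepsilon-\nu}\log n)$.*

*Proof* The vectors $x_n=S^{-1}(v_{2n}-\bar x)$ satisfy
$$x_{n+1}=\theta_n(I-L(\rho_n))x_n+d_n,\qquad \theta_n=(1-a_n)(1-f_{n+1}), \tag{2.2}$$
where $d_n=(f_{n+1}S^{-1}+(1-f_{n+1})a_nS)(u-\bar x)$. Thus $\|d_n\|_-=O(1/n)$. Iterate (2.2) and use $\sum_{m=1}^n m^{-1}(n-m+1)^{-\nu}=O(n^{-\nu}\log n)$. For odd indices, $\|v_{2n+1}-\bar x\|\le\|v_{2n}-\bar x\|+O(1/n)$. □

**Lemma 2.2** *Let $K\le2$, $-k\le\zeta\le k$, $m\ge0$ and $t>0$. With an absolute constant $C$,*

(i) $\|(I-L_\zeta)^mx\|_-\le C\|x\|_-$ *and* $\|(I-L_\zeta)^mx\|\le C(m+1)^{-1/2}\|x\|_-$;

(ii) $\|(I-L_\zeta)^m-(I-L)^m\|\le Ck$ *and* $\|(I+tL_\zeta)^{-1}-(I+tL)^{-1}\|\le Ck$.

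*Proof* Part (i) follows from (2.1) and the inequality $\lambda(1-\lambda)^{2m}\le(2m+1)^{-1}$ on $[0,1]$. For (ii), note that
$$|\langle(L-L_\zeta)x,y\rangle|\le Ck\|L^{1/2}x\|\|L_\zeta^{1/2}y\|.$$
The first difference equals $\sum_{i<m}(I-L_\zeta)^{m-1-i}(L-L_\zeta)(I-L)^i$. Apply the Cauchy–Schwarz inequality and $\sum_i\lambda(1-\lambda)^{2i}\le1$. For the second difference, use the resolvent identity and $\sqrt{t\lambda}\le1+t\lambda$. □

In the next lemma and in Lemma 3.1, $\mathcal H$ is complexified.

**Lemma 2.3** *For real $\zeta$ and measurable $E\subset(0,\infty)$, the weak integral*
$$W_E(\zeta)F=\int_EL^{-1/2}L_\zeta(I+tL_\zeta)^{-1}F(t)\,dt$$
*defines an operator $L^2(0,\infty;\mathcal H)\to\mathcal H$ of norm at most $e^{|\zeta|/2}$. Moreover:*

(i) *$W(\zeta):=W_{(0,\infty)}(\zeta)$ maps the function $t\mapsto(I+tL_\zeta)^{-1}x$ to $L^{-1/2}x$, for $x\in\mathcal X$.*

(ii) *If $E=[t_1,t_2]$, then $W_E$ extends holomorphically to $|\operatorname{Im}\zeta|<\pi$, and*
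$$\|W_E(s+i\theta)\|\le\frac{e^{|s|/2}\sqrt{\log(t_2/t_1)}}{\cos(\theta/2)}.$$

*Proof* Since $\int_0^\infty\lambda(1+t\lambda)^{-2}dt=1$, the map $(\mathcal I_\zeta x)(t)=L_\zeta^{1/2}(I+tL_\zeta)^{-1}x$ is an isometry. We have $W_E(\zeta)=L^{-1/2}L_\zeta^{1/2}\mathcal I_\zeta^*1_E$. This gives the norm bound and (i).

Let $\zeta=s+i\theta$ and $y=(I+tL_\zeta)x$. Then
$$\operatorname{Re}\bigl(e^{-i\theta/2}\langle y,x\rangle\bigr)=\cos(\theta/2)\bigl(\|x\|^2+t\|L_s^{1/2}x\|^2\bigr).$$
So $I+tL_\zeta$ is invertible, and $\|L_s^{1/2}x\|\le t^{-1/2}\|y\|/\cos(\theta/2)$. Also $|\langle L_\zeta x,x'\rangle|\le\|L_s^{1/2}x\|\|L_s^{1/2}x'\|$, whence $\|L^{-1/2}L_\zeta x\|\le e^{|s|/2}\|L_s^{1/2}x\|$. The Cauchy–Schwarz inequality in $t$ gives the bound in (ii). Holomorphy follows because $L^{-1/2}L_\zeta$ is affine in $e^\zeta$ with bounded coefficients. □

**Lemma 2.4** (Kadec's expansion [12, 13]) *Let $0<d<1/4$. There are coefficients $c_m(\delta)$, $m\in\mathbb Z$, such that*
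$$1-e^{i\delta t}=\sum_mc_m(\delta)e^{imt/2}\qquad(|t|\le\pi,\ |\delta|\le d),$$
*and $\sum_m\sup_{|\delta|\le d}|c_m(\delta)|\le\Gamma_d:=1-\cos\pi d+\sin\pi d<1$.*

These coefficients come from expanding the left side in the functions $1$, $\cos nt$ and $\sin(n-\frac12)t$.

Our last lemma is the source of the instability. Let $1<K\le2$ and put
$$\kappa=\frac{\log K}{\pi},\qquad g(z)=e^{\kappa\arctan z},\qquad r=\tanh\frac{\pi^2}{2\log K},\qquad h=1-r.$$
Then $K^{-1/4}\le|g|\le K^{1/4}$ in the unit disc, $r>1/2$, and $e^{-\pi^2/\log K}\le h\le\kappa$.

Identify real sequences in $\ell^2(\mathbb Z)$ with Fourier series in $z$. Then $\ell^2=\ell^2(\{0,1,\dots\})$ consists of functions holomorphic in the disc. Let $G$ be multiplication by $g$, let $Q_j$ delete all coefficients of index at most $j$, and set
$$\mathcal T=z^{-2}Q_1GQ_0G^{-1}:\ell^2(\mathbb Z)\to\ell^2.$$

**Lemma 2.5** *There is an absolute constant $c_*>0$ with the following property. If $\varphi_i\in\ell^2(\mathbb Z)$, $\varphi_0=1$ and*
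$$\|\varphi_{i+1}-\mathcal T\varphi_i\|\le c_*h^{12}(1+\|\varphi_i\|),$$
*then $\|(I-Q_m)\varphi_i\|\ge c_Kr^{-3i/2}$ for all $i$, where $m\ge0$ and $c_K>0$ depend only on $K$.*

*Proof* The constants $c,C$ here are absolute. For $\varphi\in\ell^2$ we have $z^2\mathcal T\varphi=Q_1(\varphi-\varphi(0)g)$. Taking even parts gives
$$\varphi_{\rm ev}=\varphi(0)g_{\rm ev}+z^2(\mathcal T\varphi)_{\rm ev},\qquad g_{\rm ev}(z)=\cosh(\kappa\arctan z). \tag{2.3}$$
Let $z_0=\sqrt{-1}\,r$. Since $g_{\rm ev}(z_0)=0$, the real functional $\Phi(\varphi)=\varphi_{\rm ev}(z_0)$ satisfies $\Phi=-r^2\Phi\mathcal T$. Use this identity to extend $\Phi$ to $\ell^2(\mathbb Z)$. Then $\Phi(1)=1$ and $\|\Phi\|\le Ch^{-1/2}$.

We first estimate $\mathcal T$ on $\ker\Phi$. For $|z|\le\sqrt r$,
$$|\kappa\arctan z|\le\kappa\operatorname{artanh}\sqrt r\le\tfrac\pi2+\tfrac\kappa2\log2<2.$$
In the disc of radius $2$, $\cosh$ has just two zeros, both simple. Moreover, $\operatorname{Re}(1+z^2)^{-1}\ge1/2$ gives $|\arctan z-\arctan z'|\ge|z-z'|/2$. Therefore
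$$|g_{\rm ev}(z)|\ge c\kappa\operatorname{dist}(z,\{z_0,-z_0\})\qquad(|z|\le\sqrt r).$$
In particular, $|g_{\rm ev}|\ge ch^2$ on $|z|=\sqrt r$.

If $\varphi\in\ell^2\cap\ker\Phi$, then $\varphi_{\rm ev}/g_{\rm ev}$ is holomorphic on this closed disc. By (2.3), its Taylor series is $\sum_n(\mathcal T^n\varphi)(0)z^{2n}$. Cauchy's estimate yields $|(\mathcal T^n\varphi)(0)|\le Ch^{-5/2}r^{-n}\|\varphi\|$. Since $\|\mathcal T\psi\|\le\|\psi\|+2|\psi(0)|$ on $\ell^2$, we obtain
$$\|\varphi\|_*:=\sup_{n\ge0}r^n\|\mathcal T^n\varphi\|\le Ch^{-4}\|\varphi\|.$$
Applying this to $\mathcal T\varphi$ extends the bound to all of $\ker\Phi$.

Define the seminorm $p(\varphi)=\|\varphi-\Phi(\varphi)1\|_*$. For a suitable $D=Ch^{-5}\ge1$,
$$\|\varphi\|\le|\Phi(\varphi)|+p(\varphi)\le D\|\varphi\|,\qquad p(\mathcal T\varphi)\le r^{-1}p(\varphi)+D|\Phi(\varphi)|.$$
Put $D'=4D/h$ and $s_i=|\Phi(\varphi_i)|$, and choose $c_*$ so that $3c_*h^{12}DD'\le h/2$. We claim that $s_i\ge r^{-3i/2}$ and $p(\varphi_i)\le D's_i$. This holds for $i=0$. If it holds for $i$, then $D\|\varphi_{i+1}-\mathcal T\varphi_i\|\le hs_i/2$. Using $r^{-1/2}-1\ge h/2$, we get
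$$s_{i+1}\ge(r^{-2}-h/2)s_i\ge r^{-3/2}s_i,$$
$$p(\varphi_{i+1})\le(D'/r+2D)s_i=D'(r^{-1}+h/2)s_i\le D's_{i+1}.$$
This proves the claim. Finally, choose $m$ with $\|\Phi Q_m\|\le1/(2+2D')$. Then $|\Phi((I-Q_m)\varphi_i)|\ge s_i/2$, and we may take $c_K=1/(2D)$. □

## 3 Main results

In each example below, $\bar x$ is arbitrary, $y_i=A_i\bar x$, and $v_0=u=\bar x+\mathbf e$. The operators $A_1,A_2$ are compact, $M$ is injective, and $\mathbf e$ is a unit eigenvector of $M$. We call such data a *smooth example*. One can always arrange that $u=0$.

**Theorem 3.1** *For each $K>1$ there are a smooth example, a two-valued $1$-sparse step sequence satisfying (1.3), and numbers $\varepsilon,\alpha_0,c_0>0$ such that*
$$\|v_{2n}-\bar x\|\ge c_0n^{-1/2+\varepsilon}\quad\text{for all large }n,$$
*whenever $0\le a_n,f_n\le\alpha_0/(n+1)$ for all $n$. If $K\le2$, one can take*
$$\varepsilon\ge c\,(\log K)\,e^{-\pi^2/\log K}$$
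*with an absolute constant $c>0$.*

*Proof* Assume first that $K\le2$. The constants $C$ in this proof are absolute.

*Step 1: the system.* Regard $G$ as an operator on $\ell^2$ and put
$$H=K^{1/2}GG^*,\qquad E_1=\frac{H-I}{K-1},\qquad E_2=I-E_1.$$
Since $I\le H\le KI$, we have $0\le E_i\le I$. For a large power of two $q$, define
$$\lambda_j=q^{-2j-1},\qquad\Lambda=\operatorname{diag}(\lambda_j)_{j\ge0},\qquad A_i=E_i^{1/2}\Lambda^{1/2}.$$
Then $M=\Lambda$. Let $\mathbf e$ be the constant function $1$. Set $n_0=0$ and $n_j=q^{2j}$ for $j\ge1$. In phase $j$, that is, for $n_j\le n<n_{j+1}$, take $\rho_n=K$ if $j$ is even and $\rho_n=1$ if $j$ is odd.

Write $v_n-\bar x=\lambda_0^{-1/2}\Lambda^{1/2}w_n$. Then $\{w_n\}$ has initial point and anchor $\mathbf e$, and its two linear factors are $I-\rho_nE_1\Lambda$ and $I-E_2\Lambda$.

*Step 2: each phase is nearly a projection.* Fix a phase $j$, with step $\rho$ and length $N$. Then $N\lambda_j\ge q/2$ and $N\lambda_{j+1}\le1/q$. Define $R=(I-E_2\Lambda)^{1/2}$ by the binomial series. We have $\|R^{\pm1}-I\|\le C/q$ and $\Lambda R=R^*\Lambda$. Hence
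$$T:=(I-E_2\Lambda)(I-\rho E_1\Lambda)=R(I-H'\Lambda)R^{-1},\qquad H'=E_2+\rho RE_1R^*.$$
The self-adjoint operator $H'$ is within $C/q$ of $H$ for even $j$, and of $I$ for odd $j$. In particular, $I/2\le H'\le3I$.

Put $P_j=I-Q_j$. In the inner product $\langle H'^{-1}\cdot,\cdot\rangle$, both $I-H'\Lambda$ and $I-H'\Lambda P_j$ are positive contractions. Consequently $\|T^n\|\le C$ for all $n$, and the $N$th powers of these two contractions differ by at most $CN\lambda_{j+1}$.

The operator $H'\Lambda P_j$ has kernel $\operatorname{Ran}Q_j$. Its nonzero eigenvalues are those of $P_j\Lambda^{1/2}H'\Lambda^{1/2}P_j$, so they are at least $\lambda_j/2$. Thus $(I-H'\Lambda P_j)^N$ is within $Ce^{-q/4}$ of
$$I-H'P_j(P_jH'P_j)^{-1}P_j,$$
where the inverse is taken on $\operatorname{Ran}P_j$. This is the projection onto $\operatorname{Ran}Q_j$ along $H'\operatorname{Ran}P_j$. It depends on $H'$ with a Lipschitz constant independent of $j$.

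Since $G$ is invertible and lower triangular, $H\operatorname{Ran}P_j=G\operatorname{Ran}P_j$ and $G\operatorname{Ran}Q_j=\operatorname{Ran}Q_j$. We conclude that
$$\|T^N-GQ_jG^{-1}\|\le C/q\quad(j\text{ even}),\qquad\|T^N-Q_j\|\le C/q\quad(j\text{ odd}). \tag{3.1}$$

*Step 3: growth.* Take $\alpha_0=q^{-2}$. During phases $2i$ and $2i+1$, the anchor weights sum to at most $C/q$, and every product of consecutive linear factors has norm at most $C$. By (3.1), the functions $\varphi_i=z^{-2i}w_{2n_{2i}}$ satisfy
$$\|\varphi_{i+1}-\mathcal T\varphi_i\|\le Cq^{-1}(1+\|\varphi_i\|).$$
Lemma 2.5 applies as soon as $q\ge Ch^{-12}$.

Let $n_{2i-2}\le n<n_{2i}$. Run the recursion from $w_{2n}$ to index $2n_{2i}$, omitting the additive anchor terms, and call the result $\hat w$. Then $\|\hat w-w_{2n_{2i}}\|\le C$. The linear factors are contractions in the original variables, so
$$\|v_{2n}-\bar x\|\ge\lambda_0^{-1/2}\|\Lambda^{1/2}\hat w\|\ge q^{-2i-m}\|P_{2i+m}\hat w\|\ge q^{-2i-m}\bigl(c_Kr^{-3i/2}-C\bigr).$$
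As $n_{2i}=q^{4i}$, this proves the assertion with $\varepsilon=3\log(1/r)/(8\log q)$. For the least admissible $q$, we have $\log q\le C/\log K$, and hence $\varepsilon\ge ch\log K$.

If $K>2$, use the construction for the ratio $2$, enlarging $q$ so that $q>K$. □

**Remark 3.1** The choice $a_n=f_n=\alpha_0/(n+1)$ satisfies the hypotheses of [3, Theorem 4.7]. The step changes only $O(\log n)$ times in the first $n$ iterations.

To show that $\pi^2$ is the correct constant, we prove that no substantial growth occurs over $e^{\gamma/\log K}$ dyadic blocks when $\gamma<\pi^2$. Write
$$\|x\|_{(j)}=\|x\|_-+2^{j/2}\|x\|.$$

**Lemma 3.1** *Fix $B<\infty$ and $0<\gamma<\pi^2$. There are $K_0>1$ and $C$, depending only on $B$ and $\gamma$, with the following property. If $1<K<K_0$, (1.3) holds, and the steps are $B$-sparse, then*
$$\|U(2^{p+J'},2^p)x\|_{(p+J')}\le C\|x\|_{(p)}$$
*for all $x\in\mathcal X$, $p\ge0$ and $0\le J'\le J:=\lceil e^{\gamma/\log K}\rceil$.*

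*Proof* All constants, and all terms $o(1)$ as $k\to0$, depend only on $B$ and $\gamma$. We may redefine $\rho_n=\sqrt K$ for $n\ge2^{p+J'}$. Put
$$x_n=U(n,2^p)x,\qquad X^2=\sum_{j\ge p}2^j\|x_{2^j}\|^2.$$
Uniformly for $l\ge0$ and $0<\lambda\le1$,
$$\sum_{j\ge l}2^j(1-\lambda)^{2(2^j-2^l)}\asymp2^l+\lambda^{-1}. \tag{3.2}$$
By the spectral theorem, $X<\infty$ and $\|x_{2^{p+J'}}\|_{(p+J')}\le CX$. It remains to prove $X\le C\|x\|_{(p)}$.

*Step 1: a nearby orbit with constant steps.* By Lemma 2.2(ii),
$$x_{2^{j+1}}=(I-L)^{2^j}x_{2^j}+\omega_j,\qquad\|\omega_j\|\le Ck\|x_{2^j}\|.$$
Represent $L$ as multiplication by a function $\lambda$ with values in $(0,1]$. At each point, let $l$ be the least integer with $l\ge p$ and $2^l\lambda\ge1/2$. Solve
$$r_{j+1}=(1-\lambda)^{2^j}r_j+\omega_j\quad(j\ge p),\qquad r_l=0.$$
If $l>p$, then $(1-\lambda)^{2^l}\ge1/4$. If $j\ge l$, then $(1-\lambda)^{2^j}\le e^{-1/2}$. Therefore, pointwise,
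$$|r_j|\le4\sum_{i\ge j}|\omega_i|+\sum_{p\le i<j}e^{-(j-1-i)/2}|\omega_i|.$$
Since $\sqrt2e^{-1/2}<1$, Young's convolution inequality gives
$$\sum_{j\ge p}2^j\|r_j\|^2\le Ck^2X^2. \tag{3.3}$$
The orbit $x_n^0=(I-L)^{n-2^p}(x-r_p)$ satisfies $x^0_{2^j}=x_{2^j}-r_j$. By (3.2) and (3.3), $Z:=\|x-r_p\|_-$ is finite and, for small $k$,
$$X\le C\bigl(Z+2^{p/2}\|x\|\bigr). \tag{3.4}$$

*Step 2: the increments.* Split each block $[2^j,2^{j+1})$, $j\ge p$, into at most $B$ intervals $P=[n',n'')$ on which $\rho_n=\sqrt Ke^{\zeta_P}$. Define
$$F_P(t)=(I+tL_{\zeta_P})^{-1}(x_{n'}-x_{n''}),\qquad F_P^0(t)=(I+tL)^{-1}(x^0_{n'}-x^0_{n''}).$$
These equal $\psi(L_{\zeta_P})x_{n'}$ and $\psi(L)x^0_{n'}$, where
$$0\le\psi(\lambda)=\frac{1-(1-\lambda)^{n''-n'}}{1+t\lambda}\le\min\{1,2^j/t\}.$$
Together with Lemma 2.2(ii), this gives $\|\psi(L_{\zeta_P})-\psi(L)\|\le C\min\{k,2^j/t\}$. The same lemma gives $\|x_{n'}-x^0_{n'}\|\le Ck\|x_{2^j}\|+\|r_j\|$. Hence
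$$\|F_P(t)-F^0_P(t)\|\le C\min\{1,2^j/t\}^{3/4}\bigl(k^{1/4}\|x_{2^j}\|+\|r_j\|\bigr).$$
Split the $t$-axis into the intervals $[2^m,2^{m+1})$, $m\in\mathbb Z$. Young's inequality with kernel $2^{-|m-j|/4}$ yields
$$\int_0^\infty\Bigl(\sum_P\|F_P(t)-F_P^0(t)\|\Bigr)^2dt\le Ck^{1/2}X^2. \tag{3.5}$$

The numbers $(1-\lambda)^{n'-2^p}-(1-\lambda)^{n''-2^p}$ are nonnegative and sum to $1$. Also $\int_0^\infty\|(I+tL)^{-1}y\|^2dt=\|y\|_-^2$. Thus $\|\sum_P\beta_PF^0_P\|_{L^2}\le Z$ for all complex scalars with $|\beta_P|\le1$, and
$$\Theta:=\sup_{|\beta_P|\le1}\Bigl\|\sum_P\beta_PF_P\Bigr\|_{L^2}\le Z+o(1)X. \tag{3.6}$$
Both orbits eventually have constant steps, so they tend to zero in $\|\cdot\|_-$. Lemma 2.3(i) therefore gives
$$L^{-1/2}x=\sum_PW(\zeta_P)F_P,\qquad L^{-1/2}(x-r_p)=\sum_PW(0)F^0_P.$$
By (3.5),
$$Z\le\|x\|_-+\|\Delta\|+o(1)X,\qquad\Delta:=\sum_P\bigl(W(\zeta_P)-W(0)\bigr)F_P. \tag{3.7}$$

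*Step 3: Kadec's expansion.* Only blocks with $p\le j<p+J$ contribute to $\Delta$, and the remaining sums over $P$ are restricted to these blocks. Let $E=[2^{p-J},2^{p+2J}]$. Then $\|1_{E^c}F_P\|_{L^2}\le C2^{-J/2}X$. Replacing $W$ by $W_E$ thus changes $\Delta$ by at most $CJ2^{-J/2}X=o(1)X$.

Fix $0<d<1/4$ and $0<\beta<\pi$ with $4\pi\beta d>\gamma$. Put
$$V(\zeta)=e^{-\zeta^2/\sqrt k}W_E(\zeta),\qquad\tau=\pi d/k.$$
On the real axis, $\|V(\zeta)\|\le e^{\sqrt k/16}$. Write $V(\zeta)=\int_{\mathbb R}\hat V(\xi)e^{i\xi\zeta}d\xi$. Shifting the contour to $\operatorname{Im}\zeta=\pm\beta$ and using Lemma 2.3(ii), we find that $\|\hat V(\xi)\|\le C\sqrt J\,e^{\beta^2/\sqrt k-\beta|\xi|}$. Consequently
$$\int_{|\xi|>\tau}\|\hat V(\xi)\|\,d\xi\le C\exp\Bigl(\frac{\gamma-4\pi\beta d}{4k}+\frac{\beta^2}{\sqrt k}\Bigr)=o(1).$$
For $-k\le\zeta\le k$, apply Lemma 2.4 with $\delta=\tau\zeta/\pi$ and $t=\pi\xi/\tau$. It gives
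$$V(0)-V(\zeta)=\sum_mc_m(\tau\zeta/\pi)V\Bigl(\frac{m\pi}{2\tau}\Bigr)+\int_{|\xi|>\tau}\chi(\xi,\zeta)\hat V(\xi)\,d\xi,\qquad|\chi|\le3.$$
On the right, $\zeta$ occurs only in scalar coefficients. So, for $\tilde F_P=e^{\zeta_P^2/\sqrt k}F_P$, the definition of $\Theta$ implies
$$\Bigl\|\sum_P(V(\zeta_P)-V(0))\tilde F_P\Bigr\|\le(\Gamma_d+o(1))\Theta.$$
Furthermore, $V(\zeta_P)\tilde F_P=W_E(\zeta_P)F_P$ and $\|V(0)\sum_P(\tilde F_P-F_P)\|\le(e^{k^{3/2}}-1)\Theta$. Hence
$$\|\Delta\|\le(\Gamma_d+o(1))\Theta+o(1)X.$$
Since $\Gamma_d<1$, (3.6) and (3.7) give $Z\le C\|x\|_-+o(1)X$. Now (3.4) completes the proof. □

**Theorem 3.2** *For every finite $B$,*
$$\lim_{K\downarrow1}\ (\log K)\,\log\frac1{1/2-\nu_B(K)}=\pi^2.$$

*Proof* Theorem 3.1 shows that the upper limit is at most $\pi^2$. For the lower limit, fix $0<\gamma<\pi^2$, and take $K$ and $J$ as in Lemma 3.1.

If $[m,n)$ contains no complete dyadic block, it consists of at most $2B+1$ intervals of constant step. Lemma 2.2(i), with its second inequality applied on the longest interval, gives
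$$\|U(n,m)x\|\le C(n-m+1)^{-1/2}\|x\|_-.$$
Otherwise, let $[2^{p-1},2^p)$ be its first complete block, and let $2^l\le n<2^{l+1}$. The same argument gives $\|U(2^p,m)x\|_{(p)}\le C\|x\|_-$. Repeated use of Lemma 3.1 yields
$$\|U(n,m)x\|\le2^{-l/2}\|U(2^l,m)x\|_{(l)}\le C^{2+l/J}2^{-l/2}\|x\|_-.$$
Thus Lemma 2.1 applies with $\nu=1/2$ and $\varepsilon=C/J$. It follows that $1/2-\nu_B(K)\le Ce^{-\gamma/\log K}$. Since $\gamma<\pi^2$ was arbitrary, the theorem follows. □

For large $K$, a different construction makes the exponent small.

**Theorem 3.3** *For each $K>2$ there are a smooth example, a two-valued step sequence satisfying (1.3), and $c>0$ such that, for all weights $a_n,f_n\in[0,1]$,*
$$\|v_{2n}-\bar x\|\ge c\,n^{-\log36/\log(K/2)}\prod_{m<n}(1-a_m)(1-f_{m+1})\qquad(n\ge2).$$

*Proof* Write the vectors of $\ell^2$ as $(x_+,x_-,x_1,x_2,\dots)$. Put $q=K/2$, $\mu=1/(20K)$ and $\gamma_j=\mu q^{-\lfloor j/2\rfloor}$. Choose $A_1,A_2$ with
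$$\|A_1x\|^2=\mu x_-^2+K^{-1}\sum_{j\ge1\text{ odd}}\gamma_j(x_j-x_{j+1})^2,$$
$$\|A_2x\|^2=\mu\bigl[x_+^2+(x_+-x_1)^2+(x_--x_1)^2\bigr]+\sum_{j\ge2\text{ even}}\gamma_j(x_j-x_{j+1})^2.$$
These operators are compact, have trivial common kernel, and satisfy the norm bounds in (1.3). The vector $\mathbf e=(1,-1,0,\dots)/\sqrt2$ satisfies $M\mathbf e=2\mu\mathbf e$. We use only the steps $\rho\in\{2,K\}$.

Consider the convex cones
$$\mathcal C_s=\{x:x_+\ge0,\ x_++sx_-\ge0,\ x_j\ge0\text{ for }j\ge1\},\qquad0<s\le1.$$
The operator $I-\rho M_1$ maps $\mathcal C_{1-2\mu}$ into $\mathcal C_1$. The operator $I-M_2$ maps $\mathcal C_1$ into $\mathcal C_{1-2\mu}$, because the first three coordinates of $(I-M_2)x$ are
$$(1-2\mu)x_++\mu x_1,\qquad(1-\mu)x_-+\mu x_1,\qquad(1-2\mu)x_1+\mu(x_++x_-).$$
Both cones contain $\mathbf e$. Hence the additive anchor terms contribute nonnegative amounts to every coordinate $j\ge1$. It suffices to bound one such coordinate from below when all weights vanish.

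Call two consecutive steps of (1.2) a cycle. After two cycles with $\rho=2$, we have $x_2>0$. Now run phases $j=2,3,\dots$. Phase $j$ has $N_j=\lceil1/(2\gamma_j)\rceil$ cycles, with $\rho=2$ for even $j$ and $\rho=K$ for odd $j$.

In each cycle of phase $j$, a fraction $\gamma_j$ of $x_j$ passes to $x_{j+1}$. In each single step, both coordinates retain at least a fraction $1-\gamma_j$ of their values. For even $j$, this uses $2\gamma_{j-1}/K=\gamma_j$, and for odd $j$ it uses $\gamma_{j-1}=\gamma_j$.

Since $\gamma_j\le1/40$, we have $(1-\gamma_j)^{2N_j}\ge1/3$. So $x_j$ stays above one third of its value at the start of the phase. At the end, $x_{j+1}$ is at least $N_j\gamma_j/3\ge1/6$ times that value. Throughout phase $j$, therefore, $x_j\ge c6^{-j}$, while $n\ge cq^{j/2}$. This proves the theorem. □

The exponent never vanishes, however irregular the steps are.

**Theorem 3.4** *We have*
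$$\nu_\infty(K)\ge\frac{2(K+1)}{(K+1)^2+4}\quad(K>1),\qquad\nu_\infty(K)\le\frac{\log36}{\log(K/2)}\quad(K>2).$$

*Proof* The second bound follows from Theorem 3.3. For the first, put $\bar L=L((K+1)/2)$ and $\vartheta=(K-1)/(K+1)$. Then $L(\rho_n)=\bar L^{1/2}(I+R_n)\bar L^{1/2}$ with $\|R_n\|\le\vartheta$. For $x_n=U(n,0)x$, $w_n=\bar L^{-1/2}x_n$ and $\xi_n=\bar L^{1/2}x_n$, we obtain
$$\|w_{n+1}\|^2\le\|w_n\|^2-2\|x_n\|^2+2\vartheta\|w_n\|\|\xi_n\|+4\|\xi_n\|^2,$$
$$\|x_{n+1}\|^2\le\|x_n\|^2-(1-\vartheta)\|\xi_n\|^2.$$
If $\nu>0$ is below the asserted bound, there is $\beta>0$ with $\nu\beta<1$ and $\vartheta^2<(1-2\nu)(1-\vartheta)\beta$. Put $t=n+t_0$, $s=t+1$ and $Y_n=t^{2\nu-1}\|w_n\|^2+\beta t^{2\nu}\|x_n\|^2$. Then
$$\begin{aligned}\frac{Y_{n+1}-Y_n}{s^{2\nu}}\le{}&-\frac{1-2\nu}{s^2}\|w_n\|^2+\frac{2\vartheta}{s}\|w_n\|\|\xi_n\|-\Bigl(\beta(1-\vartheta)-\frac4s\Bigr)\|\xi_n\|^2\\&-\Bigl(\frac2s-\frac{2\nu\beta}{t}\Bigr)\|x_n\|^2.\end{aligned}$$
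The right side is nonpositive if $t_0$ is large in terms of $K$ and $\nu$. Applying this to shifted step sequences gives $\|U(n,m)x\|\le C(n-m+1)^{-\nu}\|x\|_-$. Lemma 2.1 finishes the proof. □

**Remark 3.2** Theorems 3.2 and 3.4 remain true if the definition of $\nu_B(K)$ is restricted to the weights allowed in [3]. For Theorem 3.2, see Remark 3.1. For Theorem 3.4, take $a_n=f_n=1/((n+3)\log(n+3))$ in Theorem 3.3, which costs only a power of $\log n$.

## 4 Applications

We first ask how strong the anchor must be to secure the rate $n^{-1/2}$ for every $K$. Part (i) below is a routine estimate in the spirit of [7]. Part (ii) shows that its constant cannot be lowered.

**Theorem 4.1** *Let $a_n,f_n\in[0,1)$ and $n(a_n+f_n)\to\alpha\in[0,\infty)$.*

(i) *If $\alpha>1/2$, then (1.3) and (1.4) imply $\|v_n-\bar x\|=O(n^{-1/2})$.*

(ii) *If $\alpha<\nu\le1/2$, then there are $K$, a smooth example, and steps satisfying (1.3) for which $n^\nu\|v_{2n}-\bar x\|\to\infty$.*

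*Proof* (i) In (2.2), put $s_n=\|L(\rho_n)^{1/2}x_n\|$, and fix $1<\beta<2\alpha$. For large $n$,
$$\|x_{n+1}\|^2\le\theta_n^2(\|x_n\|^2-s_n^2)+\frac{Cs_n}{n}+\frac C{n^2}\le\Bigl(1-\frac\beta n\Bigr)\|x_n\|^2+\frac{C}{n^2}.$$
Induction gives $\|x_n\|^2=O(1/n)$. Odd indices are treated as in Lemma 2.1.

(ii) The product in Theorem 3.3 is $n^{-\alpha+o(1)}$. Choose $K>2$ with $\log36/\log(K/2)<\nu-\alpha$. □

Next, suppose that the data are known only up to an error $\delta$. Under the source condition $u-\bar x\in\mathcal X$, a suitably stopped Landweber iteration has error $O(\sqrt\delta)$ [2]. With variable steps, the Landweber–Kaczmarz method can miss this order under every stopping rule.

**Theorem 4.2** *Let $K>1$ and $a_n=f_n=0$. There are $\nu\in(0,1/2)$, $c>0$, a smooth example, and steps satisfying (1.3) with the following property. For every small $\delta>0$, some perturbation of $y_1$ of norm $\delta$ produces iterates with*
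$$\inf_{n\ge0}\|v_n^\delta-\bar x\|\ge c\,\delta^{2\nu/(2\nu+1)}.$$
*As $K\to\infty$, one can take $\nu=O(1/\log K)$.*

*Proof* Without an anchor, the errors for exact data are nonincreasing. So Theorem 3.1 or Theorem 3.3 provides an example with $\|v_n-\bar x\|\ge c(n+1)^{-\nu}$ for all $n$.

Append an orthogonal copy of $\ell^2$ on which $A_2=0$ and $A_1=\operatorname{diag}(s_m)$, where $s_m=2^{-m-1}K^{-1/2}$. Extend $u$ and $\bar x$ by zero. The result is again a smooth example. Choose $m$ with $s_m\asymp\delta^{1/(2\nu+1)}$, and add $\delta$ to the corresponding coordinate of $y_1$.

For $n<2s_m^{-2}$, the error in the original space is at least $cs_m^{2\nu}$. For $n\ge2s_m^{-2}$, at least $s_m^{-2}$ steps have used $A_1$, so the error in the perturbed coordinate is at least $(1-e^{-1})\delta/s_m$. Both bounds have the required order. □

**Remark 4.1** Our step sequences are prescribed in advance. We make no claim about the rates of the particular adaptive rules in [5, 6].
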